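# Tunable Functional Observability, Universality and Sensor Gain Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured system is structurally functionally observable (SFO) when almost all of its realizations are functionally observable. This paper asks what is gained when the weights can be chosen: which patterns have at least one functionally observable realization, and what does the set of such realizations look like? Suppose first that weights may be zero. If there is one functional state, or if no functional state lies on a cycle, tuning achieves no more than deleting links, and a polynomial-time graph criterion is given. With one sensor, two functional states and a single self-loop, the set of functionally observable realizations can be any real algebraic set defined over the integers, up to free nonzero parameters. Deciding whether it is nonempty is complete for the existential theory of the reals. If weights must be nonzero, one sensor and one functional state in an acyclic network already give this complexity. Finally, the case in which only the sensor gains can be tuned is studied. With one sensor, tuning succeeds for almost all plants or for almost none. With two sensors this dichotomy fails: up to a monomial change of coordinates and free parameters, the plants with nonzero weights for which tuning succeeds can form any semialgebraic set that is defined over the integers and avoids the coordinate hyperplanes.

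## I. INTRODUCTION

In a large network one can measure few states, and one often needs to know only a few others. Observers for prescribed linear functions of the state go back to Luenberger [2] and Darouach [3]. The property that makes such a function recoverable from the outputs is functional observability, introduced by Fernando et al. [4]. In many networks the link weights or sensor gains are design variables, as in the linear iterations used for distributed function calculation [5]. The designer then needs only one good choice of weights.

For observability of the whole state, this freedom gives nothing beyond a random choice. By Lin's theory [6], one observable realization of a pattern implies that almost all realizations are observable. This can be tested in polynomial time, and so can observability of all realizations with nonzero weights [7], [8].

Montanari et al. [9] carried the existence definition over to functional observability; see also [10]. Zhang, Fernando and Darouach [1] noticed that one functionally observable realization does not imply that almost all are. They therefore redefined *structural functional observability* (SFO) by the "almost all" requirement, and characterized it by maximum independent walk families. They also observed that minimal output matrices may have to lie in a set of measure zero.

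These observations leave the exceptional realizations unexplained. The one in [1, Example 3] is obtained by setting a weight to zero, so it is a generic realization of a smaller pattern. It is natural to ask whether deleting links always suffices and, if not, how complicated the necessary tuning can be. To our knowledge, this question has not been studied.

This paper makes three contributions.

First, we show that the functional states of any functionally observable realization are covered by a cactus configuration. It follows that deleting links suffices when there is one functional state, or when no functional state lies on a cycle (Theorem 1).

Second, we show that the smallest case not covered by this result is universal. With one sensor, two functional states and one self-loop, the functionally observable realizations can reproduce the real solution set of any system of integer polynomial equations (Theorem 2). Their existence is $\exists\mathbb R$-complete. With nonzero weights, the "some realization" and "every realization" problems are $\exists\mathbb R$-complete and $\forall\mathbb R$-complete, already for acyclic networks with one sensor and one functional state (Theorem 3). The "almost all" problem lying between them is polynomial by [1].

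Third, we consider a given plant with tunable sensor gains. Solvability is a generic property of the plant for one sensor (Theorem 4). For two sensors and three functional states, it can encode any semialgebraic condition with integer coefficients on nonzero parameters (Theorem 5).

The closest earlier results come from network coding. The advantage of cancellation over routing is the butterfly phenomenon of Ahlswede et al. [11]. Dougherty, Freiling and Zeger [12] encoded polynomial equations by scalar linear network codes, and Rai and Dey [13] extended this to sum-networks. In those constructions the number of terminals grows with the equations. Here it is fixed, and the equations are stored in different powers of a delay variable. The form of our theorems and the preprocessing of equations follow Mnëv [14] and Shor [15]. In systems theory, Du and Li [16] convert realization on a prescribed support into polynomial equations, and Liu [17] proves $\exists\mathbb R$-completeness of positive realization with bounded order. Those problems take a numerical system as input, whereas Theorems 2 and 3 concern zero patterns alone.

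Section II collects preliminaries. Section III compares tuning with link deletion. Section IV encodes polynomial equations in one polynomial identity. Sections V and VI apply the encoding to link weights and to sensor gains. Section VII concludes.

## II. PRELIMINARIES

### A. Notations

Write $[n]=\{1,\dots,n\}$ and $\mathbb R^*=\mathbb R\setminus\{0\}$. The matrix $[M;M']$ stacks $M$ over $M'$, and $e_v$ is a unit column vector. The zero polynomial has degree $-\infty$.

For sets of real vectors, $W\cong W'$ means that there are mutually inverse maps between them given by Laurent polynomials with integer coefficients, in which only nowhere vanishing coordinates are inverted. Such maps are homeomorphisms. They also preserve the property of having all coordinates in a given subfield of $\mathbb R$.

### B. Structured systems and functional observability

Consider
$$\dot x=Ax,\qquad y=Cx,\qquad z=Fx,$$
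with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Each row of $C$ is a sensor. Let $O(A,C)=[C;CA;\dots;CA^{n-1}]$. The triple $(A,C,F)$ is *functionally observable* if the output determines $Fx(0)$.

**Lemma 1** ([1, Corollary 1]). The triple $(A,C,F)$ is functionally observable if and only if the row space of $O(A,C)$ contains that of $F$, or equivalently that of $O(A,F)$.

A *pattern* $(\bar A,\bar C)$ has entries that are fixed zeros or free. A *realization* assigns real weights to the free entries. It is *strict* if all these weights are nonzero. "Almost all" means all outside a proper algebraic variety.

The digraph $\mathcal G(\bar A,\bar C)$ has state vertices $X$ and output vertices $Y$. It has an edge $(v,v')$ for each free entry in column $v$ and row $v'$ of $[\bar A;\bar C]$. An *output stem* is a simple path from a state to an output. A set $T\subseteq X$ is *covered by a cactus configuration* if each of its vertices has a path to an output, and $T$ is covered by vertex-disjoint cycles and output stems.

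Unless stated otherwise, $F=I_T$ consists of the rows of the identity indexed by a set $T$ of *functional states*. We keep $F$ fixed, since allowing $F=0$ would make the existence question trivial. The triple $(\bar A,\bar C,T)$ is SFO if $(A,C,I_T)$ is functionally observable for almost all realizations.

### C. The existential theory of the reals

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether a system of integer polynomial equations has a real solution [18]. It contains NP. The complements of these problems form the class $\forall\mathbb R$.

## III. TUNING VERSUS LINK DELETION

This section introduces the notions to be compared, settles two cases, and gives an example in which cancellation is essential.

**Definition 1.** The triple $(\bar A,\bar C,T)$ is

- *prunable* if it can be made SFO by deleting edges;
- *tunable* if some realization is functionally observable;
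- *strictly tunable* if some strict realization is functionally observable;
- *strongly SFO* if every strict realization is functionally observable.

Strict tunability is the definition in [9], which requires the realization to have the given digraph. Tunability is the same definition under the convention of [1], where weights may vanish. Clearly SFO implies prunable, and prunable implies tunable.

### A. When deleting links suffices

**Proposition 1.** If $(\bar A,\bar C,T)$ is tunable, then $T$ is covered by a cactus configuration.

*Proof:* Let $(A,C,I_T)$ be functionally observable. A state with no path to an output gives a zero column of $O(A,C)$, so it is not in $T$.

Add an auxiliary self-loop at each state outside $T$. Suppose that every state can be matched to a different out-neighbor in the enlarged digraph. The matching edges form disjoint cycles and output stems covering $X$. Discarding the auxiliary loops leaves the required cover of $T$.

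Suppose that no such matching exists. By Hall's theorem, some set $W\subseteq X$ has fewer than $|W|$ out-neighbors in the enlarged digraph. Let $\Pi$ be diagonal, with zeros on $T$ and ones elsewhere. The columns of $[A-s\Pi;C]$ indexed by $W$ are dependent over $\mathbb R(s)$. Hence there is a nonzero polynomial vector $x(s)=\sum_jx^{(j)}s^j$ with
$$(A-s\Pi)x(s)=0,\qquad Cx(s)=0.$$
If $I_Tx(s)=0$, then $(A-sI)x(s)=0$, which is impossible. Let $k$ be the least index with $I_Tx^{(k)}\ne0$. Comparing coefficients gives $Ax^{(0)}=0$ and $Ax^{(j)}=\Pi x^{(j-1)}=x^{(j-1)}$ for $1\le j\le k$. Also $Cx^{(j)}=0$ for all $j$. Thus $O(A,C)x^{(k)}=0$, contradicting Lemma 1. ∎

**Theorem 1.** Suppose that $|T|=1$, or that no vertex of $T$ lies on a cycle. The following statements are equivalent and can be checked in polynomial time:

1. $(\bar A,\bar C,T)$ is tunable.
2. $(\bar A,\bar C,T)$ is prunable.
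3. $T$ is covered by vertex-disjoint output stems.

*Proof:* Under either hypothesis, Proposition 1 gives 1) ⇒ 3). Given 3), delete every edge outside the stems. The states on the stems form a structurally observable subsystem, and the other states are isolated. This gives 2), which implies 1).

For $|T|=1$, statement 3) is a reachability test. In the other case it is equivalent to the existence of the matching in the preceding proof. ∎

### B. A degree test

For each state $v$, define the formal power series $f_v(\zeta)=\sum_{k\ge0}CA^ke_v\zeta^k$. It satisfies
$$f_v=Ce_v+\zeta\sum_{v'\in X}A_{v'v}f_{v'}.\tag{1}$$

**Lemma 2.** The following statements hold.

1. $(A,C,F)$ is functionally observable if and only if $\sum_vx_vf_v=0$ implies $Fx=0$ for $x\in\mathbb R^n$.
2. Let $Z\subseteq X$ have no edge to $X\setminus Z$. Suppose that $\operatorname{span}\{f_v:v\in Z\}$ contains $g\,e$, where $g$ is a scalar polynomial and $e\in\mathbb R^p$. Then it contains $g'e$ for every polynomial $g'$ with $\deg g'\le\deg g$.

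*Proof:* The relation in 1) says that $O(A,C)x=0$, so Lemma 1 applies. By (1), the span in 2) is invariant under $f\mapsto(f-f(0))/\zeta$. Applying this map repeatedly to $g\,e$ gives a polynomial multiple of $e$ of each smaller degree. ∎

**Lemma 3.** Let $p=1$, and let $h$ be a state without incoming edges.

1. If the digraph is acyclic, then $(A,C,I_{\{h\}})$ is functionally observable if and only if $f_h\neq0$ and $\deg f_h>\deg f_v$ for all $v\ne h$.
2. Suppose that the only cycle is a self-loop of weight $\lambda$ at a state $w$. Suppose that the only other edge incident to $w$ goes to a state $u'$ and has weight $a$. If $(A,C,F)$ is functionally observable and the nonzero columns of $F$ are exactly those of $h$ and $w$, then
$$af_{u'}\ne0,\qquad \deg f_h>\deg f_v\quad\text{for all }v\notin\{h,w\}.\tag{2}$$
3. In the digraph of 2), assume that (2) holds and that $f_{u'}$ is a monomial of degree $\deg f_h-1$. Then $(A,C,I_{\{h,w\}})$ is functionally observable if and only if $\lambda\ne0$.

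*Proof:* Let $\mathcal P$ be the span of the series of the nonfunctional states. These series are polynomials. By Lemma 2, $\mathcal P$ consists of all polynomials up to their largest degree. This proves 1).

In 2), functional observability implies $f_h\notin\mathcal P$ and $f_w\notin\mathcal P$. Since $f_w=a\zeta f_{u'}/(1-\lambda\zeta)$, we obtain (2).

In 3), functional observability means that $f_h$ and $f_w$ are independent modulo $\mathcal P$. If $\lambda\ne0$, then $f_w$ is not a polynomial, so they are independent. If $\lambda=0$, both have degree exactly one more than the largest degree in $\mathcal P$, so they are dependent. ∎

**Example 1.** Let $T=\{x_6,x_7\}$ in the pattern
$$\begin{aligned}
\dot x_1&=a_{12}x_2+a_{13}x_3,&\dot x_2&=a_{23}x_3+a_{24}x_4,\\
\dot x_3&=a_{35}x_5+a_{36}x_6,&\dot x_4&=a_{45}x_5,\\
\dot x_5&=a_{57}x_7,\quad \dot x_6=0,&\dot x_7&=a_{77}x_7,\quad y=cx_1.
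\end{aligned}$$
The series of $x_1,\dots,x_4$ have degree at most two, and
$$\begin{aligned}
f_{x_5}&=c\,[a_{13}a_{35}\zeta^2+a_{12}(a_{23}a_{35}+a_{24}a_{45})\zeta^3],\\
f_{x_6}&=c\,a_{36}[a_{13}\zeta^2+a_{12}a_{23}\zeta^3].
\end{aligned}$$
Condition (2) forces $\deg f_{x_5}=2$ and $\deg f_{x_6}=3$. By Lemma 3, a realization is functionally observable exactly when all ten weights are nonzero and
$$a_{23}a_{35}+a_{24}a_{45}=0.$$
The pattern is therefore tunable but not prunable. With $a_{45}=-1$ and all other weights equal to one, $x_7=y^{(4)}$ and $x_6=y^{(3)}-y^{(4)}$.

In this example the two functional states impose opposite demands. The state $x_6$ needs the long route to the sensor. The state $x_7$ needs $x_5$ to reach the sensor, and the contribution of $x_5$ along the long route must then be cancelled. The next two sections turn this conflict into an arbitrary system of equations.

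## IV. ENCODING POLYNOMIAL EQUATIONS

Throughout this section, $V$ is the real solution set of a given finite system of integer polynomial equations in variables $s_1,s_2,\dots$.

### A. A normal form

The following is a variant of the usual reduction to additions and multiplications [14], [15].

**Lemma 4.** One can construct in polynomial time a system in variables $\theta_1,\dots,\theta_m$ whose real solution set $V'$ satisfies $V'\cong V$ and $V'\subseteq(\mathbb R^*)^m$. Its equations have the forms

- (a) $\theta_i=1$;
- (b) $\sum_{i\in J}\theta_i=0$, where $J\subseteq\{2,\dots,m\}$ and $|J|\in\{2,3\}$;
- (c) $\theta_k=\theta_i\theta_j$, where $i>1$ and $1<k<j$.

The system includes $\theta_1=1$, and every variable occurs in an equation of type (a) or (b). If $s_1,\dots,s_\kappa$ vanish nowhere on $V$, they can be taken as $\theta_2,\dots,\theta_{\kappa+1}$.

*Proof:* Replace each variable $s$ by a difference $s_+-s_-$, and impose
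$$s_-+2s_+s_-=s_+^2+s_-^2+1.$$
This says that $s_-=s^2+1$ and $s_+=s^2+s+1$. Both are positive.

Evaluate the given polynomials step by step, representing each intermediate value as the difference of a pair of positive numbers. The constant $1$ is represented by $(2,1)$. The sum, difference and product of the pairs $(a,b)$ and $(a',b')$ are represented by
$$(a+a',\,b+b'),\qquad(a+b',\,b+a'),\qquad(aa'+bb',\,ab'+ba').$$
A value vanishes when the two members of its pair are equal.

Give a variable to every intermediate result, including those in the equations for $s_\pm$. This yields equations of the forms $\theta=1$, $\theta=\theta'+\theta''$, $\theta=\theta'\theta''$ and $\theta=\theta'$. Their solutions correspond bijectively to $V$. Each coordinate of a solution is positive and is an integer polynomial in the original variables.

An equation $\theta+\tilde\theta=0$ introduces a fresh negative of $\theta$, and two such equations introduce a fresh copy. Introduce a negative of every variable. Fresh negatives and copies put sums and equalities in form (b). A fresh copy of the second factor, with a larger index, puts each product in form (c). Reserve index $1$ for a new variable with the equation $\theta_1=1$.

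Finally, a nowhere vanishing coordinate $s$ can be added as a variable through $s+s_-+(-s_+)=0$. It occurs in no product, so it can be given any reserved index. ∎

### B. One polynomial identity

Number the equations of Lemma 4 by $\nu=1,\dots,\nu_0$, and put $N=3m(\nu_0+1)$. A *tap* is a pair $(i,e)$, with *foot* $e$ and *head* $e+i$. To equation $\nu$ assign the following taps, where $E=3m\nu$.

| Equation | Taps |
|---|---|
| $\theta_i=1$ | $(i,E-i)$ |
| $\sum_{i\in J}\theta_i=0$ | $(i,E-i)$ for $i\in J\cup\{1\}$ |
| $\theta_k=\theta_i\theta_j$ | $(i,E-i)$, $(1,E-1)$, $(j,E)$, $(k,E+j-k)$, $(1,E+j-1)$ |

The feet and heads of equation $\nu$ lie in $[E-m,E+m]$, so different equations use disjoint positions in $[N]$.

Call $(j,E)$ in the last row the *middle tap* of its equation. In that row the heads are $E$ and $E+j$, and
$$E-i<E-1<E<E+j-k<E+j-1<E+j.$$
Consequently, the foot of a tap that is not a middle tap is neither the foot nor the head of any other tap. Every $i\in[m]$ has such a tap.

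Let $Z_0\subseteq[N]$ be the set of positions that are neither feet nor heads. It contains $N$. Define polynomials with independent coefficients by
$$\begin{aligned}
P_0&=b_0+b_1\zeta+b_2\zeta^{N+1},& Q_0&=\sum_{e=0}^Nr_e\zeta^e,\\
P_i&=\sum_{e:\,(i,e)\text{ is a tap}}c_{i,e}\zeta^{N+1+e},& Q_i&=\xi_i+\eta_i\zeta^i\quad(i\in[m]),\\
P_{m+1}&=\sum_{e\in Z_0}c_{m+1,e}\zeta^{N+1+e},& Q_{m+1}&=\xi_{m+1}.
\end{aligned}$$
For each $j$, an exponent of $P_j$ plus an exponent of $Q_j$ is at most $2N+1$. Put $U=\sum_{j=0}^{m+1}P_jQ_j$, so that $U(0)=b_0r_0$. Consider the condition
$$b_0b_1r_0\ne0\quad\text{and}\quad U\text{ is constant}.\tag{3}$$

**Proposition 2.** The real solutions of (3) are exactly
$$\begin{gathered}
b_1=-\alpha b_0,\qquad b_2=\alpha^{N+1}b_0,\qquad r_e=\alpha^er_0,\\
\eta_i=\theta_i\alpha^i\xi_i,\qquad c_{i,e}=-\gamma_{i,e}\,b_0r_0\,\alpha^{N+1+e}/\xi_i,
\end{gathered}\tag{4}$$
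where $\theta\in V'$ and $\alpha,b_0,r_0,\xi_1,\dots,\xi_{m+1}\in\mathbb R^*$. Here $\gamma=-\theta_i$ for the middle tap of an equation $\theta_k=\theta_i\theta_j$, and $\gamma=1$ otherwise. In particular, every coefficient is nonzero at every solution, and the solution set is $\cong V\times(\mathbb R^*)^{m+4}$.

*Proof:* Assume (3), and put $\alpha=-b_1/b_0\ne0$. The coefficients of $\zeta,\dots,\zeta^N$ in $U$ give $b_0r_e+b_1r_{e-1}=0$, so $r_e=\alpha^er_0$. The coefficient of $\zeta^{N+1}$ gives $b_1r_N+b_2r_0=0$, so $b_2=\alpha^{N+1}b_0$. The remaining coefficients say that
$$\sum_{j=1}^{m+1}P_jQ_j=-b_0r_0\sum_{e=1}^N(\alpha\zeta)^{N+1+e}.\tag{5}$$

At the foot $e$ of a non-middle tap $(i,e)$, the coefficient of $\zeta^{N+1+e}$ on the left is $c_{i,e}\xi_i$. The same holds for $e\in Z_0$, with $i=m+1$. Hence every $\xi_i$ is nonzero, and the last two formulas of (4) define numbers $\theta_i$ and $\gamma_{i,e}$.

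Divide the coefficient of $\zeta^{N+1+e}$ in (5) by $-b_0r_0\alpha^{N+1+e}$. A tap $(i,e)$ now contributes $\gamma_{i,e}$ at its foot and $\gamma_{i,e}\theta_i$ at its head. A position $e\in Z_0$ receives $\gamma_{m+1,e}$. Identity (5) says that the contributions at each position sum to one. Thus $\gamma=1$ except possibly for middle taps, and the remaining conditions are
$$\begin{array}{ll}
\text{type (a):}&\theta_i=1,\\
\text{type (b):}&\theta_1+\sum_{i\in J}\theta_i=1,\\
\text{type (c):}&\theta_1+\theta_i+\gamma_{j,E}=1,\qquad \theta_1+\theta_k+\gamma_{j,E}\,\theta_j=1.
\end{array}$$
One of these conditions is $\theta_1=1$. They are therefore equivalent to $\theta\in V'$ together with $\gamma_{j,E}=-\theta_i$. This gives (4).

Conversely, the same coefficient comparisons show that (4) implies (3). The parameters are recovered by $\alpha=-b_1/b_0$ and $\theta_i=\eta_i/(\xi_i\alpha^i)$. All coefficients are nonzero because $V'\subseteq(\mathbb R^*)^m$. ∎

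## V. UNIVERSALITY OF FUNCTIONALLY OBSERVABLE REALIZATIONS

We now build a network in which functional observability amounts to (3).

### A. The realization sets

**Theorem 2.** Let $V$ be the real solution set of a finite system of integer polynomial equations. One can construct in polynomial time three patterns, each with one sensor that measures one state, with the following properties for suitable $d_1,d_2,d_3$.

1. The first has two functional states, and its only cycle is one self-loop. All its functionally observable realizations are strict, and they form a set $\cong V\times(\mathbb R^*)^{d_1}$. It is not prunable.
2. The second is acyclic and has one functional state. Its functionally observable strict realizations form a set $\cong V\times(\mathbb R^*)^{d_2}$.
3. The third is acyclic and has one functional state. Its strict realizations that are *not* functionally observable form a set $\cong V\times(\mathbb R^*)^{d_3}$.

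*Proof:* A *wire of length $\ell$* from $v$ to $v'$ is a path with $\ell$ edges whose inner vertices are new states. Its *gain* is the product of its weights. By (1), a wire of gain $\beta$ contributes $\beta\zeta^\ell f_{v'}$ to $f_v$.

Take states $o,u,u',h,w,g_0,\dots,g_{m+1}$, and let the sensor measure $o$ with weight $c$. Add

- a wire of length $k+1$ from $g_j$ to $o$ for each monomial $\zeta^k$ of $Q_j$;
- a wire of length $k+1$ from $u$ to $g_j$ for each monomial $\zeta^k$ of $P_j$;
- a wire of length $N+4$ from $h$ to $g_0$, with gain $\beta$;
- a wire of length $2N+2$ from $u'$ to $u$, with gain $\beta'$;
- the edges $(w,w)$ and $(w,u')$, with weights $\lambda$ and $a$.

Identify the gains in the first two groups with the corresponding coefficients of $Q_j$ and $P_j$. Then $f_{g_j}=c\zeta Q_j$ and $f_u=c\zeta^2U$. Hence
$$f_h=c\beta\zeta^{N+5}Q_0,\qquad f_{u'}=c\beta'\zeta^{2N+4}U.\tag{6}$$
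Every path from $u$ to $o$ has length at most $2N+3$. So the series of $u$ and of its descendants have degree at most $2N+3$. The series of the inner vertices of the wire from $h$ have degree at most $2N+4$.

*Statement 1).* Let $T=\{h,w\}$, and suppose that a realization is functionally observable. By (2) and (6),
$$2N+5\ge\deg f_h>\deg f_{u'}\ge2N+4.$$
Thus $ac\beta\beta'r_N\ne0$, and $U$ is a nonzero constant. In particular $b_0r_0\ne0$. The relation $b_0r_N+b_1r_{N-1}=0$ then gives $b_1\ne0$, so (3) holds.

Conversely, assume (3) and $ac\beta\beta'\ne0$. By Proposition 2, $r_N\ne0$, so $\deg f_h=2N+5$. The series $f_{u'}$ is a monomial of degree $2N+4$, and the inner vertices of its wire have series of smaller degree. Hence (2) holds. By Lemma 3, the realization is functionally observable exactly when $\lambda\ne0$.

The functionally observable realizations are therefore those that satisfy (3) and $\lambda ac\beta\beta'\ne0$. By Proposition 2, all wire gains are nonzero, so these realizations are strict. On a wire with a prescribed nonzero gain, all weights but one are free in $\mathbb R^*$, and the last is the gain divided by their product. Together with Proposition 2, this gives the isomorphism.

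No proper subpattern has a functionally observable realization. The full pattern is not SFO, because (3) imposes the nontrivial equation $b_0r_1+b_1r_0=0$. Hence the pattern is not prunable.

*Statement 2).* Delete $w$, and let $T=\{h\}$. In a strict realization, $b_0b_1r_0\ne0$, $\deg f_h=2N+5$ and $\deg f_{u'}=2N+4+\deg U$. By Lemma 3, the realization is functionally observable exactly when $U$ is constant. The isomorphism follows as before.

*Statement 3).* Keep $w$, delete its self-loop, and let $T=\{w\}$. In a strict realization, $\deg f_w=2N+5+\deg U$. This exceeds the degree of every other series except possibly $f_h$, whose degree is $2N+5$. By Lemma 3 applied to $w$, functional observability fails exactly when $U$ is constant. The isomorphism again follows from Proposition 2. ∎

### B. Computational complexity

**Theorem 3.** The following statements hold even with one sensor that measures one state.

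1. Tunability is $\exists\mathbb R$-complete, even with two functional states and no cycle other than one self-loop. The same holds if only the sum of the two states is to be estimated.
2. Strict tunability is $\exists\mathbb R$-complete, even for acyclic patterns with one functional state.
3. Being strongly SFO is $\forall\mathbb R$-complete, even for acyclic patterns with one functional state.

*Proof:* By Lemma 1, functional observability is equivalent to the existence of matrices $M_k$ and $H_k$ with
$$M_0=C,\qquad M_k=M_{k-1}A\quad(1\le k<n),\qquad F=\sum_{k=0}^{n-1}H_kM_k.\tag{7}$$
Its failure is equivalent to the existence of vectors $x,x'$ with $M_kx=0$ for all $k$ and $x'^{\mathsf T}Fx=1$. A weight is nonzero if and only if it has an inverse. These equations have polynomial size, which proves membership in the stated classes.

Hardness follows from Theorem 2. For the scalar functional $z=x_h+x_w$, use the first pattern. A realization that determines both states determines their sum. Conversely, Lemma 3 gives (2) for the sum as well, and the proof of Theorem 2 derives (3) from (2). So the sum can be made functionally observable exactly when $V\ne\emptyset$. ∎

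**Remark 1.** Statement 1) is sharp in the number of functional states and in the number of cycles. With one functional state, or with no cycle, Theorem 1 applies. Statement 2) shows that, unless $\mathrm P=\exists\mathbb R$, no polynomial-time criterion characterizes the definition of [9] for general patterns.

**Corollary 1.** For patterns with one sensor and two functional states, the following statements hold.

1. For every real algebraic number $\vartheta$, there is a tunable pattern such that the weights of each functionally observable realization generate a field containing $\vartheta$.
2. Deciding whether a functionally observable realization with rational weights exists is polynomial-time equivalent to deciding whether a system of integer polynomial equations has a rational solution.

*Proof:* For 1), let $\chi$ be the minimal polynomial of $\vartheta$. Choose an interval $[a,b]$ with rational endpoints that contains $\vartheta$ and no other root. Apply Theorem 2 to
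$$\chi(s_1)=0,\qquad(s_1-a)(b-s_1)=s_2^2,$$
after clearing denominators. The solution set is nonempty, and $s_1=\vartheta$ on it. Moreover, $s_1$ is an integer Laurent polynomial in the weights.

For 2), the isomorphism of Theorem 2 preserves rational points, and (7) gives the reverse reduction. ∎

## VI. SENSOR GAIN DESIGN FOR A GIVEN PLANT

Often the plant $A$ is given, and each sensor can access only prescribed states. The designer then chooses a realization of $\bar C$ knowing $A$. This is a sparsity-constrained form of the output matrix design problem in [1]. Define
$$\mathcal A=\{A\text{ realizing }\bar A:\ (A,C,I_T)\text{ is functionally observable for some }C\text{ realizing }\bar C\}.$$
For $T=X$, the set $\mathcal A$ is empty or contains almost all plants. In view of the dichotomy in [1, Corollary 3], one might expect $\mathcal A$ to contain almost all or almost no plants for every $T$. We show that this is true for one sensor and false for two.

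### A. One sensor

**Theorem 4.** If $p=1$, then either $\mathcal A$ or its complement is contained in a proper variety.

*Proof:* The nonzero eigenvalues of almost every realization of $\bar A$ are simple [19]. Indeed, let $\ell$ be the largest number of states covered by disjoint cycles. The characteristic polynomial is $s^{n-\ell}\chi_A(s)$, with $\chi_A$ monic of degree $\ell$. Keep only one such family of cycles, and give each edge of its $j$th cycle the weight $j$. The resulting $\chi_A$ has distinct roots, so the discriminant of $\chi_A$ is not identically zero.

Now allow complex entries, using the row space condition of Lemma 1. By Chevalley's theorem, the complex plants that admit a complex sensor form a constructible set. This set or its complement lies in a proper variety. It therefore suffices to show that a real $A$ with simple nonzero eigenvalues admits a real sensor whenever it admits a complex one.

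For a row vector $c$, write $\langle c\rangle=\operatorname{span}\{cA^k:k\ge0\}$. Let $\mathcal N$ be the row space of $O(A,I_T)$. The requirement $\mathcal N\subseteq\langle c\rangle$ splits over the generalized eigenspaces, as in [1, Theorem 1].

At a nonzero eigenvalue with right eigenvector $v$, the requirement is that $cv\ne0$ if $I_Tv\ne0$.

Let $c_0$ and $\mathcal N_0$ be the components at the eigenvalue zero. Both $\mathcal N_0$ and the map $c\mapsto c_0$ are defined over $\mathbb R$. The invariant subspaces of $\langle c_0\rangle$ are the spaces $\langle c_0A^k\rangle$. So the requirement at zero is that, for some $k$,
$$c_0A^k\in\mathcal N_0,\qquad c_0A^k,\dots,c_0A^{k+\dim\mathcal N_0-1}\ \text{are linearly independent}.$$

Fix a $k$ that works for the given complex sensor. The pattern $\bar C$ and the condition $c_0A^k\in\mathcal N_0$ define a linear space over $\mathbb R$. The remaining conditions define a nonempty Zariski open subset of its complexification. Such a subset contains a real point. ∎

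### B. Two sensors

**Theorem 5.** Let $\Sigma\subseteq(\mathbb R^*)^\kappa$ be a semialgebraic set defined by integer polynomials. There is a pattern with two sensors and three functional states with the following property. After an invertible change of coordinates by signed Laurent monomials on the space $(\mathbb R^*)^d$ of strict plants, the strict plants in $\mathcal A$ form exactly the set $\Sigma\times(\mathbb R^*)^{d-\kappa}$.

*Proof:* The set $\Sigma$ is the projection onto the first $\kappa$ coordinates of the real solution set $V$ of integer polynomial equations. To see this, replace each inequality $g>0$ by $gs^2=1$ with a new variable $s$. Express conjunctions by sums of squares and disjunctions by products. Apply Section IV to $V$, taking the coordinates of $\Sigma$ as $\theta_2,\dots,\theta_{\kappa+1}$.

*Step 1: a determinant.* Put $M=m+1$, $K=3N+2$ and $D=(2M+1)K$. Define
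$$P=\sum_{j=0}^MP_j\zeta^{(M-j)K},\qquad Q=\sum_{j=0}^MQ_j\zeta^{jK}.$$
Every product $P_jQ_l$ has degree less than $K$. Hence $P$, $Q$ and $PQ$ have degree less than $D$. The part of $PQ$ in degrees $MK,\dots,MK+K-1$ is $\zeta^{MK}U$.

Let $S$ have a free coefficient in each degree $0,\dots,D$ other than $MK+1,\dots,MK+K-1$, where its coefficients are zero. Let $\sigma$ be a free scalar, and put
$$\Delta=\det\begin{bmatrix}P&S\\ \sigma&Q\end{bmatrix}=PQ-\sigma S.$$
If $\Delta=0$, then $U$ is constant. If $U$ is constant, then $\sigma=1$ and $S=PQ$ are admissible and give $\Delta=0$.

*Step 2: the pattern.* Put $L=3D+1$. Take two disjoint paths of states
$$v_{-L}\to\dots\to v_{D+1},\qquad v'_{-L}\to\dots\to v'_{D+1}.$$
For each monomial $\zeta^k$ in row $i$ and the first column of the displayed matrix, add the edge $(v_{k+1},y_i)$. Do the same for the second column, using $v'_{k+1}$.

Treat the following groups of coefficients differently:
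$$\{b_0,b_1\},\qquad\{r_0\},\qquad\{\xi_i,\eta_i\}\quad(2\le i\le\kappa+1).$$
For each group, create one new state, called its *leaf*, with an edge to the sensor of that row. For each monomial $\zeta^k$ of $P$ or $Q$ in the group, replace the direct sensor edge by an edge from $v_k$ or $v'_k$, respectively, to the leaf.

Add states $w$ and $w'$ with self-loops. Give $w$ an edge to the leaf of $\{b_0,b_1\}$, and give $w'$ an edge to the leaf of $\{r_0\}$. Finally, add a separate path of states with $2D+1$ edges, starting at a state $h$, and join its last state to $y_1$. Let $T=\{h,w,w'\}$.

Fix a strict plant $A$. Identifying each coefficient with the product of the weights along its route gives
$$f_{v_0}=\zeta[P;\sigma],\qquad f_{v'_0}=\zeta[S;Q],\qquad f_h=\beta\zeta^{2D+1}[1;0].$$
For $0\le j\le L$, the series of $v_{-j}$ and $v'_{-j}$ are nonzero multiples of $\zeta^jf_{v_0}$ and $\zeta^jf_{v'_0}$.

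The sensor gains can give arbitrary values to $\beta$ and to all coefficients, with one restriction. The two coefficients at a common leaf share one gain, so their ratio is a nonzero number fixed by $A$. The plant therefore fixes
$$\alpha(A)=-b_1/b_0,\qquad \mu_i(A)=(\eta_i/\xi_i)\,\alpha(A)^{-i}\quad(2\le i\le\kappa+1).$$
Each $\mu_i$ is a signed Laurent monomial in the plant weights. It contains, to the first power, the weight of the leaf edge belonging to $\eta_i$. That weight occurs in no other $\mu_j$. Replacing these $\kappa$ weights by $\mu(A)$ is thus an invertible change of coordinates. It remains to prove that $A\in\mathcal A$ if and only if $\mu(A)\in\Sigma$.

*Step 3: necessity.* Suppose that $(A,C,I_T)$ is functionally observable. Then $f_w$ and $f_{w'}$ are nonzero, so their leaves have nonzero sensor gains. This gives $b_0b_1r_0\ne0$.

Let $\mathcal P$ be the span of the series of the nonfunctional states. Since $2D+1+\deg Q\le L$, it contains
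$$\zeta^{2D+1}\big(Qf_{v_0}-\sigma f_{v'_0}\big)=\zeta^{2D+2}[\Delta;0].$$
If $\Delta\ne0$, Lemma 2 gives $f_h\in\mathcal P$, which contradicts functional observability. Hence $\Delta=0$, and (3) holds. By Proposition 2, there is $\theta\in V'$ with $\theta_i=\mu_i(A)$ for $2\le i\le\kappa+1$. Thus $\mu(A)\in\Sigma$.

*Step 4: sufficiency.* Let $\mu(A)\in\Sigma$, and choose $\theta\in V'$ extending it. Use (4) with $\alpha=\alpha(A)$ and with the other free parameters equal to one. The resulting coefficients have the ratios prescribed by $A$, so suitable sensor gains realize them. Choose also $\sigma=\beta=1$ and $S=PQ$.

The linear map $[g;g']\mapsto g-Pg'$ annihilates the series of $v_{-j}$ and $v'_{-j}$ for all $j\ge0$. The other vertices of these two paths, and the leaves, have series of degree at most $D$. Their images have degree at most $2D$. The same bound holds for the vertices after $h$ on the third path. The image of $f_h$ has degree $2D+1$. Therefore $f_h\notin\mathcal P$.

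Let $\lambda$ and $\lambda'$ be the two self-loop weights. The series $f_w$ and $f_{w'}$ are nonzero multiples of
$$\frac{\zeta}{1-\lambda\zeta}[1;0]\qquad\text{and}\qquad\frac{\zeta}{1-\lambda'\zeta}[0;1].$$
Since $\lambda\lambda'\ne0$, they are independent modulo polynomial vectors. All other series are polynomial. A relation $\sum_vx_vf_v=0$ therefore forces $x_w=x_{w'}=0$, and then $x_h=0$. By Lemma 2, $A\in\mathcal A$. ∎

For example, $\Sigma=(0,\infty)$ gives a pattern whose sensors can be tuned on one nonempty open set of plants and cannot be tuned on another.

**Corollary 2.** Given a rational matrix $A$, a pattern $\bar C$ and a set $T$, deciding whether some realization $C$ makes $(A,C,I_T)$ functionally observable is $\exists\mathbb R$-complete. This holds even for a $0$–$1$ matrix $A$, two sensors and three functional states.

*Proof:* Membership follows from (7). For hardness, apply the preceding construction to a given system of equations, with $\kappa=0$. It takes polynomial time. Every strict plant belongs to $\mathcal A$ if $V\ne\emptyset$, and none does otherwise. Set all plant weights to one. ∎

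## VII. CONCLUSIONS

We have studied the functionally observable realizations that the generic theory leaves aside. With one functional state, or with no functional state on a cycle, such a realization exists exactly when one can be obtained by deleting links. With two functional states and one self-loop, these realizations can encode any system of integer polynomial equations, even with a single sensor. When only sensor gains are tuned, solvability is a generic property of the plant for one sensor, but need not be for two.

The constructions rely on long chains of states without self-loops and on exact cancellation. We have not determined the complexity for patterns whose realizations are generically diagonalizable, or for weights restricted to be nonnegative.

## REFERENCES

[1] Y. Zhang, T. Fernando, and M. Darouach, "Functional observability, structural functional observability and optimal sensor placement," arXiv:2307.08923, 2023.

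[2] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[3] M. Darouach, "Existence and design of functional observers for linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[4] T. Fernando, H. Trinh, and L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[6] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[7] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, 1979.

[8] A. Weber, G. Reissig, and F. Svaricek, "A linear time algorithm to verify strong structural controllability," *Proc. IEEE Conf. Decision and Control*, 2014.

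[9] A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci. USA*, vol. 119, 2022.

[10] A. N. Montanari, C. Duan, and A. E. Motter, "Target controllability and target observability of structured network systems," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[11] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[12] R. Dougherty, C. Freiling, and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] B. K. Rai and B. K. Dey, "On network coding for sum-networks," arXiv:0906.0695, 2009.

[14] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

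[15] P. W. Shor, "Stretchability of pseudolines is NP-hard," in *Applied Geometry and Discrete Mathematics*, AMS, 1991.

[16] Y. Du and J. S. Li, "Connectivity-constrained linear system realization: Feasibility and realizable sets," arXiv:2611.26811, 2026.

[17] Z. Liu, "The complexity of minimal positive realization," arXiv:2610.27962, 2026.

[18] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

[19] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Autom. Control*, vol. 24, 1979.
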